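# A short proof of the risk bound for warped wavelet regression with strong mixing errors, and a correction for strong mixing predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gómez, Porto and Morettin (2021) state that hard thresholding in a warped wavelet basis has $L_p$ risk of order $(\log n/n)^{sp/(1+2s)}$ on weighted Besov spaces, when either the errors or the predictors are strong mixing and the other sequence is independent. We give a short, direct proof for mixing errors, for all their parameter values, with a bounded regression function and a large threshold constant. We condition on the errors and add up the resolution levels by the triangle inequality. For mixing predictors the statement is false: a constant function is a counterexample for every $p>1$ and $s>1/2$. We prove it under the additional assumption that the warped predictor has a bounded conditional density given its past. A second counterexample shows that boundedness of the regression function cannot be omitted.

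**Keywords** Nonparametric regression · Warped wavelets · Hard thresholding · α-mixing · Maxiset

## 1 Introduction

Wavelet thresholding has been a standard method of nonparametric regression since Donoho and Johnstone (1994); see Härdle et al. (1998) for an account. For a random design, Kerkyacharian and Picard (2004) proposed composing the wavelets with the distribution function of the predictor. They found the risk and the maxiset of the resulting estimator for independent and identically distributed (IID) data. Long memory errors were studied by Kulik and Raimondo (2009), and the mean integrated square error under strong mixing by Chesneau (2013, 2014).

This paper concerns the main result, Theorem 2, of Gómez et al. (2021). It asserts the $L_p$ rate of Kerkyacharian and Picard in two situations: mixing errors with IID predictors, and mixing predictors with IID errors. Its derivation, as described in the main text of that article, follows Kerkyacharian and Picard (2004). That route shows that the warped basis is unconditional and has the Temlyakov property, applies a general maxiset theorem, and embeds the weighted Besov space in the maxiset.

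Our proof needs neither these properties of the basis nor maxisets. If the predictors are IID, then *given the errors* an empirical detail coefficient is an unbiased average of independent variables. The mixing condition is needed only for two scalar averages, neither of which involves a wavelet. The Muckenhoupt condition is used once, through Hölder's inequality. The complete proof for this situation is Sects. A.1–A.3.

We do not prove the statement exactly as printed, because in that form it is false. Two qualifications are needed.

1. We take the regression function to be bounded. Gómez et al. assume only square integrability, although $\|f\|_\infty$ appears in their estimates.
2. When the predictors are dependent, we bound their conditional law given the past (Assumption 3). This is no restriction for IID predictors.

Theorem 3 shows that neither can simply be removed. We retain the original mixing rate, the class of weights, and the whole range $p>1$, $\pi\ge p$, $s\ge1/2$. We also prove the accompanying maxiset theorem with the same two qualifications, reading the Muckenhoupt condition periodically.

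Several ingredients come from earlier work. The scalar thresholding inequality and the summation over levels are in the style of Delyon and Juditsky (1996) and Donoho et al. (1996). Kulik and Raimondo (2009), whose work is closest to our treatment of the errors, exploit the fact that wavelets of mean zero remove the effect of error dependence. They use a martingale approximation for linear Gaussian errors and a threshold larger by a factor $\sqrt{\log n}$. Conditions on joint densities, similar in purpose to Assumption 3, appear in Gannaz and Wintenberger (2010), who also show that thresholding can fail when covariances decay slowly. Our dependent counterexample is a variant of a Markov chain of Doukhan et al. (1994).

Section 2 collects the background and Sect. 3 gives the model. The results are stated in Sect. 4, and Sect. 5 concludes. All proofs are in the Appendix.

## 2 Background

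The letter $C$ denotes constants independent of $n,j,k$, and $\asymp$ denotes two-sided bounds with such constants. For a random variable, $\|\xi\|_{(r)}=(E|\xi|^r)^{1/r}$. One exponent $p>1$ is fixed throughout.

### 2.1 Wavelets and warped wavelets

Take a bounded, compactly supported orthonormal scaling function and its wavelet $\psi$, with at least $N\ge1$ vanishing moments. Let $\Sigma\supset[0,1]$ be an interval with integer endpoints and length $L$ that contains the support of $\psi$.

Following Gómez et al., we use the periodized basis, so functions on $[0,1)$ are extended with period one. The basis consists of $\psi_{-1,0}=1$ and the periodizations $\psi_{j,k}$ of $2^{j/2}\psi(2^ju-k)$, for $j\ge0$ and $0\le k<2^j$. Let $S_{j,k}$ be $2^{-j}(k+\Sigma)$ modulo one, and $S_{-1,0}=[0,1)$. Almost everywhere,

$$
|\psi_{j,k}|\le C2^{j/2}1_{S_{j,k}},\qquad |S_{j,k}|\asymp2^{-j},\qquad \sum_k1_{S_{j,k}}\le L. \tag{1}
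$$

We write $P_l$ for the orthogonal projection on the levels $j<l$.

Let $G$ be a distribution function on $[a,b]$ with an almost everywhere positive density $g$. The warped wavelets are $\psi_{j,k}\circ G$. For a function $f$ on $[a,b]$, put

$$
F=f\circ G^{-1},\qquad \beta_{j,k}=\int_0^1F\psi_{j,k},\qquad \omega=\frac1{g\circ G^{-1}}.
$$

Let $\|\cdot\|_\omega$ be the norm of $L_p([0,1],\omega)$. A change of variables gives $\|f\|_p=\|F\|_\omega$ and $\int_0^1\omega=b-a$.

### 2.2 Weighted Besov spaces

Let $\Delta_hF(u)=F(u+h)-F(u)$. The space $B_{s,\pi,\infty}(\omega)$ consists of the functions $f$ for which

$$
\Big(\int_0^1|\Delta_h^NF|^\pi\omega\Big)^{1/\pi}\le C|h|^s \tag{2}
$$

for $|h|\le1$, and hence, by periodicity, for all $h$.

The weight $\omega$ belongs to the Muckenhoupt class $A_p$ if

$$
\Big(\frac1{|I|}\int_I\omega\Big)\Big(\frac1{|I|}\int_I\omega^{-1/(p-1)}\Big)^{p-1}\le C
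$$

for all intervals $I\subset[0,1]$. By Hölder's inequality, this implies

$$
\Big(\frac1{|I|}\int_I|H|\Big)^p\int_I\omega\le C\int_I|H|^p\omega \tag{3}
$$

for every $H$. We say that $\omega$ is *periodically* $A_p$ if the condition holds for all intervals modulo one. The periodic Hardy–Littlewood maximal function then satisfies $\|H^*\|_\omega\le C\|H\|_\omega$ (Muckenhoupt 1972). We need this last fact only for the maxiset.

### 2.3 Probability inequalities

Let $\xi_i$ be independent and centered, with $\sum_i\operatorname{Var}\xi_i\le v$ and $|\xi_i|\le w$. The inequalities of Bernstein and Rosenthal (see Härdle et al. 1998) give, for $x>0$ and $r\ge2$,

$$
P\Big(\Big|\sum_i\xi_i\Big|>x\Big)\le2e^{-x^2/(2v+wx)},\qquad E\Big|\sum_i\xi_i\Big|^r\le C_r(v^{r/2}+w^r). \tag{4}
$$

The strong mixing coefficient $\alpha_h$ of a stationary sequence is the supremum of $|P(A\cap A')-P(A)P(A')|$, over events $A$ determined by the times $\le0$ and $A'$ by the times $\ge h$. Suppose that $(\zeta_i)$ is stationary and centered, $c\ge2$, $\delta>0$, $E|\zeta_0|^{c+\delta}<\infty$ and $\sum_h(h+1)^{c/2-1}\alpha_h^{\delta/(c+\delta)}<\infty$. Then

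$$
E\Big|\sum_{i=1}^n\zeta_i\Big|^c\le Cn^{c/2}. \tag{5}
$$

This is due to Yokoyama (1980) for $c>2$. For $c=2$ it follows from the covariance inequality of Davydov (1968).

## 3 Model specification and estimation

We observe

$$
Y_i=f(X_i)+\epsilon_i,\qquad i=1,\dots,n, \tag{6}
$$

where $n$ is a power of two. Each $X_i$ has distribution function $G$, so $U_i=G(X_i)$ is uniform. The error sequence is independent of the predictor sequence, and each $\epsilon_i$ is $N(0,\sigma^2)$. Joint normality is not required.

The first two assumptions are those of Gómez et al.

**Assumption 1** One of $(X_i)_{i\in\mathbb Z}$ and $(\epsilon_i)_{i\in\mathbb Z}$ is IID. The other is stationary, and its mixing coefficients satisfy

$$
\sum_{h\ge1}(h+1)^{c-2}\alpha_h^{\delta/(c+\delta)}<\infty
$$

for some even integer $c>p$ and some $\delta>0$.

**Assumption 2** The weight $\omega$ belongs to $A_p$.

The third is our correction for dependent predictors.

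**Assumption 3** There are an integer $d\ge1$ and a constant $B$ such that, for every interval $I\subset[0,1]$,

$$
P(U_i\in I\mid X_l,\ l\le i-d)\le B|I|\quad\text{almost surely}.
$$

It holds automatically for IID and for finitely dependent predictors. It also holds for Markov chains whose transition density from $x$ to $y$ is at most $Bg(y)$.

Put $t_n=\sqrt{\log n/n}$ and $\lambda=\kappa t_n$, and choose $J_1$ with $2^{J_1}\asymp1/t_n$. The estimator is $\hat f=\hat F\circ G$, where

$$
\hat F=\sum_{j=-1}^{J_1}\sum_k\hat\beta_{j,k}1\{|\hat\beta_{j,k}|\ge\lambda\}\psi_{j,k},\qquad \hat\beta_{j,k}=\frac1n\sum_{i=1}^n\psi_{j,k}(U_i)Y_i. \tag{7}
$$

Gómez et al. write $2^{J_1}\le C\min\{n_1,n_2\}$, with $n_1=1/t_n$. Their minimum equals $n_1$ when $\delta\ge1$, and $\delta$ can always be enlarged in Assumption 1. Some lower bound on $J_1$ is needed to control the bias. Ours agrees with their simulations, which use the largest $J_1$ with $2^{J_1}\le n_1$.

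The *risk* is $E\|\hat f-f\|_p^p$. The *maxiset* for a rate $a_n$ is the set of functions whose risk is $O(a_n)$.

## 4 Theoretical results

### 4.1 A constant regression function

The difference between the two situations is already visible when $f\equiv1$. For $j\ge0$,

$$
\operatorname{Var}\hat\beta_{j,k}=\frac{1+\sigma^2}n+\frac1{n^2}\sum_{i\ne l}E[\psi_{j,k}(U_i)\psi_{j,k}(U_l)]\,(1+E\epsilon_i\epsilon_l).
$$

For IID predictors the sum vanishes, however the errors depend on each other. For mixing predictors, the usual covariance bound is $C2^j\alpha_{|i-l|}$, which deteriorates with $j$. A predictor that lingers in small intervals can make the variance exceed $\lambda^2$. Assumption 3 prevents such lingering.

### 4.2 The general case

Write $Z_{j,k}=\hat\beta_{j,k}-\beta_{j,k}$ and $R_{j,k}=(|Z_{j,k}|-\lambda/2)_+$. The upper bounds rest on a single probabilistic estimate.

**Proposition 1** *Suppose that Assumptions 1 and 3 hold, and let $M<\infty$. There is $\kappa_0$ such that, whenever $\|f\|_\infty\le M$ and $\kappa\ge\kappa_0$,*

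$$
\|R_{j,k}\|_{(p)}\le C2^{-j/2}n^{-1/2}\qquad\text{for all }k\text{ and }-1\le j\le J_1.
$$

*For IID predictors one may take $\kappa_0^2=6p\{1+(M+\sigma)^2\}$.*

This reduces the risk to two deterministic quantities.

**Proposition 2** *Under the conditions of Proposition 1,*

$$
\big(E\|\hat f-f\|_p^p\big)^{1/p}\le2\Big\|\sum_{j,k}\min(|\beta_{j,k}|,\lambda)|\psi_{j,k}|\Big\|_\omega+\|F-P_{J_1+1}F\|_\omega+\frac{C\log n}{\sqrt n}. \tag{8}
$$

The next two theorems are numbered as in Gómez et al. Here neither depends on the other.

**Theorem 1** *Suppose that Assumptions 1 and 3 hold, $\omega$ is periodically $A_p$, $\|f\|_\infty\le M$ and $\kappa\ge\kappa_0$. Let $0<q<p$ and $\nu\{(j,k)\}=\|\psi_{j,k}\circ G\|_p^p$. Then the risk is $O((\log n/n)^{(p-q)/2})$ if and only if*

$$
\sup_{t>0}t^q\nu\{(j,k):|\beta_{j,k}|>t\}<\infty\quad\text{and}\quad\sup_{l\ge0}2^{l(p-q)}\|F-P_lF\|_\omega^p<\infty. \tag{9}
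$$

In the printed version of the second condition, the wavelet series starts at $j=-1$. We read this as a misprint for $j=l$.

**Theorem 2** *Suppose that Assumptions 1–3 hold, $\|f\|_\infty\le M$ and $\kappa\ge\kappa_0$. Let $\pi\ge p>1$ and $s\ge1/2$. If $f\in B_{s,\pi,\infty}(\omega)$, then*

$$
E\|\hat f-f\|_p^p=O\Big(\Big(\frac{\log n}n\Big)^{sp/(1+2s)}\Big).
$$

The estimator does not depend on $s$ or $\pi$. For mixing errors and IID predictors, Assumption 3 can be deleted from all four statements, since it holds automatically.

### 4.3 Two counterexamples

**Theorem 3** *Let $g\equiv1$ on $[0,1]$ and let the errors be IID normal. In each of the following examples, Assumptions 1 and 2 hold for every $p>1$, and yet, for every $\kappa>0$,*

$$
E\|\hat f-f\|_p^p\ge n^{-p/4-o(1)}.
$$

*(a) The function is $f\equiv1$, and the predictors form the stationary Markov chain of Sect. A.6, for which $\alpha_h\le C\exp(-h^{1/3}/2)$.*

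*(b) The predictors are IID and $f(x)=-\log\min(x,1-x)$. This function is square integrable and belongs to $B_{1/p,p,\infty}(\omega)$.*

Note that $sp/(1+2s)>p/4$ when $s>1/2$. Thus (a) contradicts Theorem 2 of Gómez et al. for every $p>1$ and $s>1/2$, and their Theorem 1 for $q<p/2$. Example (b), with $1<p<2$ and $s=1/p$, shows that square integrability cannot replace boundedness.

## 5 Conclusion

For a bounded regression function, IID predictors and mixing errors, the risk bound follows from a conditional Bernstein inequality and a geometric series. Mixing predictors behave differently: even mixing coefficients that decay faster than every power do not suffice. A bound on the conditional density restores the result at the original mixing rate. We do not claim that Assumption 3 is the weakest such condition, and our counterexamples do not address the endpoint $s=1/2$.

## Appendix: Proofs

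It suffices to consider large $n$. When $j,k$ are fixed we omit them from $Z$ and $R$, and write

$$
\xi_i=\psi_{j,k}(U_i)Y_i-\beta_{j,k},\qquad y_i=M+|\epsilon_i|,
$$

so that $nZ=\sum_{i=1}^n\xi_i$ and $|Y_i|\le y_i$.

### A.1 Proof of Proposition 1 for IID predictors

For $j=-1$, apply (5) to the two sums in $nZ=\sum_i(f(X_i)-Ef(X_i))+\sum_i\epsilon_i$. This step is valid in both situations of Assumption 1.

Let $j\ge0$ and condition on the errors. The $\xi_i$ are then independent. They are centered because $\int\psi_{j,k}=0$, and their variances are at most $y_i^2$ because $\int\psi_{j,k}^2=1$. Since $2^{j/2}\le Cn^{1/4}$, (4) applies conditionally with

$$
v=\sum_iy_i^2,\qquad w=Cn^{1/4}\max_iy_i.
$$

Both $Ev^p$ and $Ew^{2p}$ are $O(n^p)$, so $E|Z|^{2p}\le Cn^{-p}$.

Put $K=1+(M+\sigma)^2\ge1+Ey_1^2$. By (5) for $y_i^2-Ey_i^2$, Markov's inequality and the normal tail bound, the event

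$$
\{v\le Kn,\ \max_iy_i\le n^{1/5}\}
$$

fails with probability at most $Cn^{-c/2}$. On this event $wn\lambda=o(n)$, so Bernstein's inequality bounds the conditional probability of $|Z|>\lambda/2$ by $2n^{-\kappa^2/(12K)}$. Hence $P(R>0)\le Cn^{-p/2}$ when $\kappa^2\ge6pK$. By the Cauchy–Schwarz inequality,

$$
ER^p\le(E|Z|^{2p})^{1/2}P(R>0)^{1/2}\le Cn^{-p/2}n^{-p/4}\le Cn^{-p/2}2^{-jp/2}.\qquad\square
$$

### A.2 Proof of Proposition 2

For each coefficient,

$$
\big|\hat\beta1\{|\hat\beta|\ge\lambda\}-\beta\big|\le2\min(|\beta|,\lambda)+2R. \tag{10}
$$

Indeed, if $|\hat\beta|<\lambda$, the left side is $|\beta|$, and $|\beta|\le3\lambda/2+R$. Otherwise it is $|Z|\le\lambda/2+R$, and $\lambda/2\le|\beta|+R$.

Multiply (10) by $|\psi_{j,k}|$, sum over $j\le J_1$ and $k$, and add $|F-P_{J_1+1}F|$. This bounds $|\hat F-F|$ pointwise. The deterministic parts give the first two terms of (8). For the random part, Minkowski's inequality, (1) and Proposition 1 give, for almost every $u$,

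$$
\Big\|\sum_{j\le J_1}\sum_kR_{j,k}|\psi_{j,k}(u)|\Big\|_{(p)}\le\frac{C(J_1+2)}{\sqrt n}\le\frac{C\log n}{\sqrt n}.
$$

Integrating the $p$th power against $\omega$, which has finite mass, gives the last term. $\square$

### A.3 Proof of Theorem 2

Since $\omega$ has finite mass and $\pi\ge p$, (2) holds with $p$ in place of $\pi$. We first show that

$$
\Big\|\sum_k|\beta_{j,k}\psi_{j,k}|\Big\|_\omega\le C2^{-js},\qquad j\ge0. \tag{11}
$$

This is a form of Corollary 1 of Kerkyacharian and Picard (2004). We prove it by the classical device of annihilating the functions $F(u+lh)$ with directional derivatives.

The vanishing moments allow us to write $\psi=\Psi^{(N)}$ with $\Psi$ supported in $\Sigma$. Let $T$ be one of the $L$ unit intervals that make up $\Sigma$, and let $\chi$ be a smooth function supported in $T$ with integral one. Put

$$
\mathcal D=\prod_{l=0}^{N-1}(\partial_h-l\partial_u),\qquad Q(u,h)=\mathcal D[\chi(u)\Psi(u+Nh)].
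$$

Then $Q$ is bounded and supported in $T\times[-L,L]$. For smooth $H$ we have $\mathcal D[\Delta_h^NH(u)]=N!\,H^{(N)}(u+Nh)$, so integration by parts gives

$$
\iint Q(u,h)\,\Delta_h^NH(u)\,du\,dh=(N-1)!\int\psi H.
$$

By approximation, this holds for all locally integrable $H$. Take $H(u)=F(2^{-j}(u+k))$. For every dyadic interval $I\subset S_{j,k}$ of length $2^{-j}$, we obtain

$$
2^{j/2}|\beta_{j,k}|\le\frac C{|I|}\int_IH_j,\qquad\text{where }H_j(u)=\int_{-L}^L|\Delta_{2^{-j}h}^NF(u)|\,dh.
$$

By (1), the sum in (11) is therefore at most $C|I|^{-1}\int_IH_j$ on each dyadic interval $I$ of that length. Summing (3) over these intervals bounds its norm by $C\|H_j\|_\omega$. This is at most $C2^{-js}$ by (2) and Minkowski's inequality, which proves (11).

Now apply the triangle inequality over the levels. By (1) and (11), the first term of (8) is at most

$$
C\lambda+C\sum_{j\ge0}\min(2^{-js},\lambda2^{j/2})\le C\lambda^{2s/(1+2s)},
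$$

as one sees by splitting the sum where $2^j\asymp\lambda^{-2/(1+2s)}$. By (11), the second term is at most $C2^{-J_1s}\le Ct_n^s$, and $s\ge2s/(1+2s)$ because $s\ge1/2$. The third term is $o(t_n^{2s/(1+2s)})$. Taking $p$th powers completes the proof. $\square$

### A.4 Proof of Proposition 1 for mixing predictors

We use two more general inequalities. First, if $V$ is centered and $\alpha$ is the mixing coefficient between $\sigma(V)$ and a $\sigma$-field $\mathcal F$, then (McLeish 1975, Lemma 2.1)

$$
\|E(V\mid\mathcal F)\|_{(r')}\le6\alpha^{1/r'-1/r}\|V\|_{(r)},\qquad1\le r'\le r. \tag{12}
$$

Second, if $(\zeta_i)$ is bounded, centered, stationary and adapted to a stationary filtration $(\mathcal F_i)$, then for $c\ge2$ (Dedecker and Doukhan 2003, Proposition 4)

$$
\Big\|\sum_{i=1}^n\zeta_i\Big\|_{(c)}^2\le2cn\sum_{h\ge0}\|\zeta_0E(\zeta_h\mid\mathcal F_0)\|_{(c/2)}. \tag{13}
$$

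The errors are now IID, and the level $j=-1$ was treated in A.1. Let $j\ge0$ and $m=2^j$, which divides $n$. We use blocks of length $m$, so that the expected number of visits to $S_{j,k}$ in a block is bounded. Put

$$
V_l=m^{-1/2}\sum_{(l-1)m<i\le lm}\xi_i,\qquad\mathcal G_l=\sigma(X_i,\epsilon_i:i\le lm),\qquad W_l=E(V_l\mid\mathcal G_{l-2}).
$$

By (1), $|\beta_{j,k}|\le Cm^{-1/2}$ and

$$
|V_l|\le C+C\sum_{(l-1)m<i\le lm}y_i1\{U_i\in S_{j,k}\}.
$$

For fixed $A>0$, Assumption 3 bounds the conditional expectation of $\exp(Ay_i1\{U_i\in S_{j,k}\})$, given the data up to time $i-d$, by $1+B|S_{j,k}|Ee^{Ay_1}\le1+C/m$. Separate the residue classes modulo $d$ by Hölder's inequality, and condition successively within each class. The first index of a class contributes at most $Ee^{Ay_1}$. We get

$$
E(e^{|V_l|}\mid\mathcal G_{l-1})\le C(1+C/m)^m\le C. \tag{14}
$$

In particular $|W_l|\le C$, and every moment of $V_l$ is bounded. Write $Z=Z'+Z''$, with

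$$
Z'=\frac{\sqrt m}n\sum_{l=1}^{n/m}(V_l-W_l),\qquad Z''=\frac{\sqrt m}n\sum_{l=1}^{n/m}W_l.
$$

*The term $Z'$.* For $|\theta|\le1$, (14) and $e^{\theta x}\le1+\theta x+\theta^2e^{|x|}$ give $E(e^{\theta(V_l-W_l)}\mid\mathcal G_{l-2})\le e^{C\theta^2}$. Iterate this over even and odd $l$ separately, and use the Cauchy–Schwarz inequality. For $|\theta|\le1/2$,

$$
E\exp\Big(\theta\sum_l(V_l-W_l)\Big)\le e^{C_1\theta^2n/m},
$$

where $C_1$ does not depend on $\kappa$. The values $\theta=\pm\sqrt m\,t_n$ tend to zero uniformly in $j\le J_1$, and they give $Ee^{nt_n|Z'|}\le2n^{C_1}$. Since $x_+^p\le Ce^{nt_nx}$, for $\kappa\ge2(C_1+p)$ we have

$$
E(|Z'|-\lambda/2)_+^p\le Cn^{C_1-\kappa/2}\le Cn^{-p}\le C(nm)^{-p/2}.
$$

*The term $Z''$.* As $\alpha_h$ is nonincreasing, Assumption 1 implies $\alpha_h\le Ch^{-(c-1)(1+c/\delta)}$. Here $(c-1)(1+c/\delta)>c/2$, so we can fix a large $r$ and $\eta>0$ with $\alpha_h^{2/c-1/r}\le Ch^{-1-\eta}$.

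For $h\ge0$ we have $E(W_h\mid\mathcal G_{-2})=E(V_h\mid\mathcal G_{-2})$. The errors integrate out of this expectation, and the predictors in $V_h$ lie at least $(h+1)m$ steps after time $-2m$. Hence (12) gives

$$
\sum_{h\ge0}\|E(W_h\mid\mathcal G_{-2})\|_{(c/2)}\le C\sum_{h\ge1}(hm)^{-1-\eta}\le\frac Cm.
$$

Apply (13) to the bounded sequence $(W_l)$, with $\mathcal F_l=\mathcal G_{l-2}$, to obtain

$$
\|Z''\|_{(c)}^2\le\frac m{n^2}\cdot\frac nm\cdot\frac Cm=\frac C{nm}.
$$

The proposition follows, since $p<c$ and $R\le(|Z'|-\lambda/2)_++|Z''|$. $\square$

### A.5 Proof of Theorem 1

We have $\int|\psi_{j,k}|\ge1/\|\psi_{j,k}\|_\infty$, so (1) and (3) give $\nu\{(j,k)\}\asymp2^{jp/2}\int_{S_{j,k}}\omega$. For a finite set $\Lambda$ of indices, put $\Phi_\Lambda=\max_\Lambda2^{j/2}1_{S_{j,k}}$. Summing a geometric series at each point, as in Temlyakov (1998), yields

$$
\sum_\Lambda|\psi_{j,k}|\le C\Phi_\Lambda,\qquad\nu(\Lambda)\asymp\|\Phi_\Lambda\|_\omega^p. \tag{15}
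$$

The sets $\{|\beta_{j,k}|>t\}$ are finite, because $|\beta_{j,k}|\le C2^{-j/2}$.

Suppose that (9) holds. Since

$$
\min(|\beta|,\lambda)\le2\sum_{l\ge1}2^{-l}\lambda\,1\{|\beta|>2^{-l}\lambda\},
$$

(15) bounds the first term of (8) by $C\sum_l(2^{-l}\lambda)^{1-q/p}\le Ct_n^{1-q/p}$. The second term has the same bound by (9), and the third is of smaller order.

Conversely, suppose that $H=\hat F-F$ satisfies $E\|H\|_\omega^p\le Ct_n^{p-q}$. Then $E\|H^*\|_\omega^p\le Ct_n^{p-q}$ as well. The kernel of $P_l$ is bounded by $C2^l$ and vanishes beyond distance $C2^{-l}$, so $|P_lH|\le CH^*$. For $l>J_1$ we have $F-P_lF=P_lH-H$. Every large $l$ satisfies $0<l-J_1\le C$ for some sample size $n$, and the second condition in (9) follows.

For the first, let $\Lambda=\{(j,k):\lambda/4<|\beta_{j,k}|\le\lambda/2\}$. Each coefficient of $\hat F$ is zero or has modulus at least $\lambda$. Therefore $|\int H\psi_{j,k}|\ge\lambda/4$ on $\Lambda$, for every sample. By (1), $\lambda\Phi_\Lambda\le CH^*$, and (15) gives $\nu(\Lambda)\le C\lambda^{-q}$.

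As $n$ runs through the powers of two, the ratio of successive thresholds tends to $\sqrt2$. The intervals $(\lambda/4,\lambda/2]$ thus cover some interval $(0,t_0]$, and a geometric sum gives $\nu\{|\beta_{j,k}|>t\}\le Ct^{-q}$. $\square$

### A.6 Proof of Theorem 3

Let $A_l=(2^{-l},2^{1-l}]$ for $l\ge1$, and put $r=\lceil(\log n)^{3/4}\rceil$ and $j=J_1$. There are $n^{1/2-o(1)}$ indices $k$ with $S_{j,k}\subset A_r$. For these, let

$$
D_k=E(Z_{j,k}\mid X_1,\dots,X_n)=\frac1n\sum_i\psi_{j,k}(X_i)f(X_i)-\beta_{j,k}.
$$

We show below that in both examples, uniformly in these $k$,

$$
ED_k^2\ge\frac{r^2}{Cn},\qquad ED_k^4\le n^{-2+o(1)}. \tag{16}
$$

Assume (16) for now, and put $T_k=(|D_k|-\lambda)_+$. Since $r/\sqrt{\log n}\to\infty$, we have $\|T_k\|_{(2)}\ge\|D_k\|_{(2)}-\lambda\ge n^{-1/2}$. Hölder's inequality gives

$$
ET_k\ge\|T_k\|_{(2)}^3/\|T_k\|_{(4)}^2\ge n^{-1/2-o(1)}.
$$

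Thresholding moves a coefficient by at most $\lambda$, so Jensen's inequality gives

$$
E\Big|\int(\hat f-f)\psi_{j,k}\Big|\ge E(|Z_{j,k}|-\lambda)_+\ge ET_k.
$$

Sum over $k$ and use $\sum_k|\psi_{j,k}|\le Cn^{1/4}$. This yields $E\|\hat f-f\|_1\ge n^{-1/4-o(1)}$, which implies the stated bound for every $p>1$.

*Example (a).* Let $\rho=l^{-2}$ on $A_l$. At each time $i$, independently draw a uniform variable $\zeta_i$ and a point with density $\rho/\int\rho$. The chain jumps to that point if $\zeta_i\le\rho(X_{i-1})$, and otherwise stays where it is. The uniform law is invariant, since after one step its density is $(1-\rho)+\rho=1$. We take the stationary chain with this law.

To bound $\alpha_h$, start a second copy at time zero from an independent uniform point, and drive it with the same draws. It is stationary and independent of $(X_i)_{i\le0}$. Suppose that neither copy visits $(0,2^{-l}]$ at the times $0,\dots,h-1$, and that $\zeta_i\le l^{-2}$ for some $1\le i\le h$. Then the copies agree from time $h$ on. Consequently

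$$
\alpha_h\le2h2^{-l}+(1-l^{-2})^h,
$$

and $l=\lceil h^{1/3}\rceil$ gives the stated mixing rate.

On $S_{j,k}$ we have $\rho=r^{-2}$, and $\int\psi_{j,k}=0$. Thus $E(\psi_{j,k}(X_1)\mid X_0)=(1-r^{-2})\psi_{j,k}(X_0)$, and

$$
ED_k^2=\frac1{n^2}\sum_{i,l=1}^n(1-r^{-2})^{|i-l|}\ge\frac{r^2}{Cn}.
$$

For the fourth moment, condition on the jump times and on which set $A_l$ contains each of $X_1,\dots,X_n$. The positions during the successive stays in $A_r$ are then independent and uniform on $A_r$. At such a position, $\psi_{j,k}$ has mean zero and variance $2^r$. The sum $nD_k$ weights these values by the lengths of the stays within $\{1,\dots,n\}$.

If $\tau$ is the longest of these lengths, (4) applies with $v=2^rn\tau$ and $w=Cn^{1/4}\tau$. Hence $ED_k^4\le C4^rn^{-2}E\tau^4$. For integers $x\ge1$ we have $P(\tau>x)\le n(1-r^{-2})^x$, so $E\tau^4\le C(r^2\log n)^4$. Since $4^r=n^{o(1)}$, (16) follows.

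*Example (b).* On $A_r$ we have $f\asymp r$, so $|\beta_{j,k}|\le Cr2^{-j/2}$ and

$$
nED_k^2=\int f^2\psi_{j,k}^2-\beta_{j,k}^2\asymp r^2.
$$

By (4), $ED_k^4\le Cr^4n^{-2}$. This proves (16).

It remains to check the smoothness of $f$. If $e(u)$ is the distance from $u$ to $\mathbb Z$, then

$$
|\Delta_hf(u)|\le\log\Big(1+\frac{|h|}{e(u)}\Big)+\log\Big(1+\frac{|h|}{e(u+h)}\Big).
$$

Therefore

$$
\|\Delta_h^Nf\|_p^p\le C\|\Delta_hf\|_p^p\le C|h|\int_0^\infty\log^p(1+1/x)\,dx.
$$

The integral is finite for $p>1$, so $f\in B_{1/p,p,\infty}(\omega)$. $\square$
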